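# Entailment between Higher-Order Goal Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cathcart Burn, Ong and Ramsay solve higher-order constrained Horn clauses in a monotone semantics, writing candidate models as refinement types. We ask whether a candidate can still be checked when it is written with arbitrary recursion-free goal terms. This amounts to deciding entailment between goal formulas with free higher-order variables. For atomic constraints over a finite, relational, universal Horn theory, we show that monotone entailment is decidable at every order and has the finite model property. Under elementary reductions it is complete for time $\mathrm{tow}(\mathrm{tow}(e(n)))$, where $\mathrm{tow}$ is the tower function and $e$ ranges over elementary functions. Over any recursively enumerable theory it is recursively enumerable, but it is undecidable from order 3 if the theory has an infinite model and disequality is a constraint. Over the standard integers with linear arithmetic, at every order from 3 on, it is $\Pi^1_1$-complete, and $\Pi^1_2$-complete when recursive definitions are allowed.

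## 1 Introduction

A solver for first-order constrained Horn clauses can justify its answer by printing a formula for each unknown relation. Anyone can then substitute these formulas into the clauses and check the resulting entailments.

Cathcart Burn, Ong and Ramsay [3] extended constrained Horn clauses to higher-order logic. They reduced solvability to a question about logic programs whose bodies are *goal terms*: simply typed λ-terms built from constraints, $\wedge$, $\vee$ and $\exists$, and interpreted by hereditarily monotone relations. Their candidate models are refinement types. Two features of their paper suggest a wider choice. The relation denoted by a refinement type is itself definable by a goal term [3, §5.5], and their solvable but untypable problem [3, Example 4] has an evident model made of goal terms. Suppose, then, that a solver prints arbitrary goal terms. Can its answer be checked?

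Consider the following program, in which $\le$ is a preorder and $F:(\iota\to o)\to o$ is a computation that passes a value to its continuation:
$$\mathit{Down}=\lambda F\,x\,z.\ x=z\vee F(\lambda y.\ y\le x\wedge \mathit{Down}\ F\ y\ z).$$
A candidate model is $\mathit{Down}\mapsto\lambda F\,x\,z.\ x=z\vee F(\lambda y.\ y\le x\wedge z\le y)$. To confirm it, it suffices to show
$$F\big(\lambda y.\ y\le x\wedge(y=z\vee F(\lambda u.\ u\le y\wedge z\le u))\big)\ \models\ F(\lambda y.\ y\le x\wedge z\le y).$$
If $F$ holds of the empty set, the conclusion follows by monotonicity. Otherwise, whenever the inner call succeeds there is some $u$ with $z\le u\le y$, so the outer argument on the left is included in the argument on the right.

This entailment quantifies over all monotone sets of sets, and its proof splits on a formula that occurs on neither side. It is not evident that such reasoning can be automated.

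*Decidability at every order.* At first order, one decides entailment between positive existential formulas by evaluating the conclusion in the least models of the premise [4, 17]. Here that method meets a circularity: the least $F$ that accepts a set depends on the set, which may itself be defined from $F$. We replace least models by finitely many *canonical valuations*, read off from finite trees. For atomic constraints over a finite, relational, universal Horn theory, they decide entailment at all orders (Theorem 1). This covers equality, uninterpreted relations, preorders and strict partial orders. For terms whose only nontrivial constraints are equations between variables, it follows that the monotone semantics is fully abstract (Corollary 1).

*Exact complexity.* The procedure normalises the input, which costs a tower of exponentials, and then builds trees whose size is a tower in the size of the normal form. Both costs are unavoidable, and they compose: the problem is complete for tower-of-tower time (Theorem 2). In particular it is strictly harder than βη-equality of simply typed terms.

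*Other background theories.* The standard and monotone semantics agree on solvability [3, Theorem 2], but differ sharply on entailment. Standard entailment is as hard as full higher-order logic (Proposition 1), whereas monotone entailment reduces to first-order consequence over every background theory (Theorem 3). Disequality on an infinite domain makes it undecidable at order 3. Over the integers we determine its exact degree, with and without recursion, and find that the degree does not grow beyond order 3 (Theorems 4 and 5).

Sections 2 and 3 fix the language and the problem. Section 4 constructs the canonical valuations, Section 5 determines the complexity, and Section 6 treats arbitrary theories. Sections 7 and 8 discuss related and future work. The proof of Theorem 5 is in the appendix.

## 2 Goal terms

We recall the setting of [3].

*Sorts.* Sorts are given by $\sigma::=\iota\mid\rho$ and relational sorts by $\rho::=o\mid\sigma\to\rho$. The sorts $\iota$ and $o$ have order 1, and $\mathrm{order}(\sigma\to\rho)=\max(\mathrm{order}(\sigma)+1,\mathrm{order}(\rho))$. Thus $(\iota\to o)\to o$ has order 3.

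*Constraint language.* Fix a first-order signature $\Sigma$, a background theory $\mathit{Th}$, a set of $\Sigma$-terms containing the variables, and a set of $\Sigma$-formulas called *constraints*. The signature and both sets are effectively presented, and both sets are closed under substitution. The constraints include $\mathsf{true}$, $\mathsf{false}$ and equations. Structures are nonempty. We write $\mathbb Z$ for the standard integers with the quantifier-free constraints of linear arithmetic, and $\mathsf{ZLA}$ for their first-order theory.

*Terms.* Goal terms are built from relational variables, constraints and the constants $\wedge$, $\vee$, $\exists_\sigma$ by abstraction and application. An argument of sort $\iota$ is a term of the constraint language. Variables carry their sorts. A *goal formula* is a goal term of sort $o$.

*Interpretation.* Over a structure $A$, let $\mathcal M[\iota]$ be $A$ with the discrete order, let $\mathcal M[o]=\{0<1\}$, and let $\mathcal M[\sigma\to\rho]$ consist of all monotone functions, ordered pointwise. We identify an element of $\mathcal M[\sigma_1\to\dots\to\sigma_k\to o]$ with an upward closed set of $k$-tuples. For $k=0$ this reads $0$ as $\emptyset$ and $1$ as $\{()\}$. The upward closure of $X$ is ${\uparrow}X$.

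The value $[\![K]\!]\alpha$ of a goal term under a valuation $\alpha$ is defined as usual, and is monotone in $\alpha$. We write $\alpha\models K$ when it is $1$. As observed in [3, §5], $\exists_\rho$ has the same meaning as $\lambda p.\,p\,(\lambda\bar x.\,\mathsf{true})$. In the monotone semantics we therefore assume that only $\exists_\iota$ occurs. The *standard* semantics uses all functions in place of the monotone ones.

*Programs.* A program $P$ over a sort environment $\Delta_0$ assigns to each $X\in\Delta_0$ a goal term $P(X)$ over $\Delta_0$ of the same sort. It determines the monotone operator $T_P(\alpha)(X)=[\![P(X)]\!]\alpha$. Its *models* are the prefixed points of $T_P$, and the least of them is $\mu_P$. A *monotone problem* consists of a program and a goal formula. It is *solvable* if, over every model of $\mathit{Th}$, some model of the program falsifies the goal.

*Normal formulas.* The η-long β-normal form of a goal formula belongs to the grammar
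$$K::=\varphi\mid K\wedge K\mid K\vee K\mid\exists x.\,K\mid f\ \bar t\ M_1\cdots M_m,\qquad M_i=\lambda\bar z_i.\,K_i .$$
Here $\varphi$ is a constraint, and the last form is an *atom* with head variable $f$. To simplify notation we list the individual arguments $\bar t$ first. Any of the lists may be empty, and the variables $\bar z_i$ may have any sorts. We write $M_i\,\bar w$ for $K_i[\bar w/\bar z_i]$.

The bodies $K_i$ count as subformulas. The *size* $|K|$ is the number of occurrences of subformulas, and the *width* of $K$ is the largest number of free variables in a subformula. Substituting variables for variables preserves size and does not increase width.

## 3 Entailment

*Problem.* An *entailment problem* consists of a sort environment $\Delta$ and goal formulas $G,H$ over $\Delta$. Its *order* is the largest order of a variable in $\Delta$. Bound variables are unrestricted. We write $G\models_A H$ if every monotone valuation over $A$ that satisfies $G$ satisfies $H$. We write $G\models_{\mathit{Th}}H$ if this holds for every model $A$ of $\mathit{Th}$.

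**Remark 1.** For closed terms of the same sort, $[\![G]\!]\subseteq[\![H]\!]$ is the entailment $G\,\bar x\models H\,\bar x$. Hence closed goal terms $(H_X)_{X\in\Delta_0}$ define a model of $P$ exactly when $P(X)[\bar H/\bar X]\ \bar x\models H_X\,\bar x$ for each $X$.

The choice of semantics matters, even with no constraints beyond equality.

**Proposition 1.** *Let $\chi$ be a sentence of higher-order logic over equality, with variables of individual or relational sort. One can compute an entailment problem of order 2 that holds in the standard semantics over a set $A$ iff $\chi$ is true over $A$. In particular, standard entailment is not recursively enumerable.*

*Proof.* Write $\chi$ using $\neg,\wedge,\vee,\exists_\sigma$, and replace $\neg$ by a variable $n:o\to o$ to obtain a goal formula $\chi'$. Consider $n\ \mathsf{false}\models n\ \mathsf{true}\vee\chi'$. A counterexample must interpret $n$ as negation, and then $\chi'$ means $\chi$. ∎

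From now on the semantics is monotone.

## 4 Canonical valuations

In this section and the next we work in the *Horn setting*:

- $\Sigma$ is finite and relational.
- The constraints are $\mathsf{true}$, $\mathsf{false}$, $x=y$ and $R\,\bar x$ for $R\in\Sigma$.
- $\mathit{Th}$ is a finite set of sentences $\forall\bar x.\ \varphi_1\wedge\dots\wedge\varphi_k\Rightarrow\varphi_0$, where $k\ge0$ and each $\varphi_i$ is a constraint.

The *pure* case is the one in which $\Sigma$ and $\mathit{Th}$ are empty.

We need the usual term model of a Horn theory. Let $C$ be a set of constraints over a nonempty set $Y$ of individual variables. Close $C\cup\{\mathsf{true}\}$ under the instances over $Y$ of $\mathit{Th}$ and of the equality axioms, and call $C$ *consistent* if $\mathsf{false}$ is not derived. Any $C$ that is satisfiable in a model of $\mathit{Th}$ is consistent. If $C$ is consistent, the quotient of $Y$ by the derived equations, equipped with the derived facts, is a model of $\mathit{Th}$. It satisfies $C$, and every constraint over $Y$ that it satisfies is a consequence of $\mathit{Th}\cup C$.

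### 4.1 Shapes

A shape records why a formula is true, and forgets the values involved. For an atom, it records the set of reasons for which tuples belong to each argument.

*Shapes.* The finite set $\mathrm{Sh}(K)$ of shapes of a normal formula is defined by:
$$\begin{aligned}
\mathrm{Sh}(\mathsf{false})&=\emptyset\\
\mathrm{Sh}(\varphi)&=\{\bullet\}\quad\text{for every other constraint}\\
\mathrm{Sh}(K_1\wedge K_2)&=\mathrm{Sh}(K_1)\times\mathrm{Sh}(K_2)\\
\mathrm{Sh}(K_1\vee K_2)&=\{(j,s)\mid j\in\{1,2\},\ s\in\mathrm{Sh}(K_j)\}\\
\mathrm{Sh}(\exists x.\,K)&=\mathrm{Sh}(K)\\
\mathrm{Sh}(f\ \bar x\ M_1\cdots M_m)&=\mathcal P(\mathrm{Sh}(K_1))\times\dots\times\mathcal P(\mathrm{Sh}(K_m)).
\end{aligned}$$

*Realisation.* For a valuation $\alpha$ over any structure, define $\alpha\Vdash K:s$ by induction on $K$.

- $\alpha\Vdash\varphi:\bullet$ if $\alpha\models\varphi$.
- $\alpha\Vdash K_1\wedge K_2:(s_1,s_2)$ if $\alpha\Vdash K_j:s_j$ for both $j$.
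- $\alpha\Vdash K_1\vee K_2:(j,s)$ if $\alpha\Vdash K_j:s$.
- $\alpha\Vdash\exists x.\,K:s$ if $\alpha[x\mapsto a]\Vdash K:s$ for some $a$.
- $\alpha\Vdash f\,\bar x\,M_1\cdots M_m:(S_1,\dots,S_m)$ if $\alpha$ satisfies the atom and, for each $i$:
  - (R1) for every $s\in S_i$ there is $\bar d$ with $\alpha[\bar z_i\mapsto\bar d]\Vdash K_i:s$;
  - (R2) for every $\bar d\in[\![M_i]\!]\alpha$ there is $s\in S_i$ with $\alpha[\bar z_i\mapsto\bar d]\Vdash K_i:s$.

Realisation depends only on the values of the free variables of $K$, and it respects renaming.

**Lemma 1.** *$\alpha\models K$ iff $\alpha\Vdash K:s$ for some $s\in\mathrm{Sh}(K)$.*

*Proof.* By induction on $K$. The only case that is not immediate is that of a true atom. Let $S_i$ be the set of all $s$ such that $\alpha[\bar z_i\mapsto\bar d]\Vdash K_i:s$ for some $\bar d$. Then (R1) holds by definition and (R2) by the induction hypothesis. ∎

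### 4.2 Unfolding a shape

Fix a normal formula $G$ over $\Delta$ and a number $N\ge1$. We assume that $\Delta$ contains an individual variable, adding an unused one if necessary.

*The tree of a shape.* For $s\in\mathrm{Sh}(G)$ we build a finite tree $\mathcal T=\mathcal T_N(G,s)$. Each node $v$ carries a formula $K_v$ and a shape $s_v$ of that formula, and may *introduce* variables. The root carries $(G,s)$, and children are determined as follows.

- $(\varphi,\bullet)$ has no children.
- $(K_1\wedge K_2,(s_1,s_2))$ has the children $(K_1,s_1)$ and $(K_2,s_2)$.
- $(K_1\vee K_2,(j,s'))$ has the child $(K_j,s')$.
- $(\exists x.\,K,s')$ has the child $(K[y/x],s')$, which introduces $y$.
- $(f\,\bar x\,M_1\cdots M_m,(S_1,\dots,S_m))$ has, for each $i$ and each $s'\in S_i$, exactly $N$ children $(M_i\,\bar w,s')$. Each introduces its own tuple $\bar w$. We call these the *$i$-children*.

All introduced variables are fresh and distinct. The *variables of $\mathcal T$* are those of $\Delta$ together with the introduced ones. A free variable of $K_v$ is either in $\Delta$ or is introduced on the path from the root to $v$.

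*The canonical valuation.* Let $C_{\mathcal T}$ be the set of constraints that label nodes, and call $\mathcal T$ *consistent* if $C_{\mathcal T}$ is. In that case let $A_{\mathcal T}$ be the term model of $C_{\mathcal T}$ on the individual variables of $\mathcal T$, and let $\gamma$ send each such variable to its class.

We extend $\gamma$ to the relational variables of $\mathcal T$ by induction on their order. For a node $u$ with formula $f\,\bar x_u\,M_1\cdots M_m$, put
$$r_{u,i}={\uparrow}\{\gamma(\bar w)\mid \bar w\text{ is introduced by an $i$-child of }u\},$$
and define
$$\gamma(f)={\uparrow}\{(\gamma(\bar x_u),r_{u,1},\dots,r_{u,m})\mid K_u\text{ is an atom with head }f\}.$$
The variables $\bar w$ have smaller order than $f$, so this is well defined. The definition never evaluates the terms $M_i$, which may mention $f$. This is how it avoids the circularity noted in the introduction.

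**Lemma 2.** *Let $\mathcal T$ be consistent.*

1. *An atom $f\,\bar y\,L_1\cdots L_m$ over the variables of $\mathcal T$ is true under $\gamma$ iff there is a node $u$ with head $f$ such that $\gamma(\bar x_u)=\gamma(\bar y)$ and $\gamma\models L_i\,\bar w$ for every $i$ and every $\bar w$ introduced by an $i$-child of $u$.*
2. *$\gamma\models K_v$ for every node $v$. In particular $\gamma\models G$.*

*Proof.* (1) The atom is true iff some $u$ with head $f$ has $\gamma(\bar x_u)=\gamma(\bar y)$ and $r_{u,i}\subseteq[\![L_i]\!]\gamma$ for all $i$. Since $[\![L_i]\!]\gamma$ is upward closed, it includes $r_{u,i}$ iff it contains the generators $\gamma(\bar w)$.

(2) Work upwards from the leaves. Constraints hold in the term model. A conjunction, disjunction or existential follows from its children. For an atom, apply (1) with $u=v$. ∎

**Example 1.** The formula $F(\lambda x.\,p\,x)$ has two shapes. In the first, $\gamma(F)$ accepts every set. In the second, $\gamma(p)$ has $N$ elements and $\gamma(F)$ accepts its supersets. The formula
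$$\exists y_1\dots y_k.\ F(\lambda x.\ x=y_1\vee\dots\vee x=y_k)$$
fails in the second valuation exactly when $N>k$. So the number of copies must depend on the conclusion.

### 4.3 Readings

At first order, a single homomorphism from the canonical model transfers the conclusion to another model. Here no single map suffices, because an argument $[\![M_i]\!]\alpha$ may be infinite while the tree has finitely many children with which to cover it. We use a family of maps, and move between them during the induction.

*Readings.* Let $B$ be a model of $\mathit{Th}$. A *reading* of $\mathcal T$ in $B$ is a valuation $\theta$ over $B$ of the variables of $\mathcal T$ such that $\theta\Vdash K_v:s_v$ for every node $v$. By Lemma 1, a reading satisfies every $K_v$. In particular it satisfies $C_{\mathcal T}$, so a tree that has a reading is consistent.

**Lemma 3.** *Let $\theta$ be a valuation of the variables of $\mathcal T$ with $\theta\Vdash K_v:s_v$. By changing only variables introduced strictly below $v$, one can obtain a valuation that realises the shape of every node in the subtree at $v$.*

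*Proof.* By induction on the height of $v$. First choose values for the variables introduced by each child so that its shape is realised. These exist by the clause for $\exists$ or by (R1). For $\wedge$ and $\vee$ there is nothing to choose. Then apply the induction hypothesis to each child in turn. The changes do not interfere, since a variable introduced in the subtree of one child occurs in no formula outside that subtree. ∎

**Lemma 4.** *Let $\theta$ be a reading, let $u$ be a node with formula $f\,\bar x\,M_1\cdots M_m$, and let $\bar d\in[\![M_i]\!]\theta$. Let $X$ be a set of fewer than $N$ variables. Then there are a reading $\theta'$ that agrees with $\theta$ on $X$, and an $i$-child of $u$ whose variables $\bar w$ satisfy $\theta'(\bar w)=\bar d$.*

*Proof.* By (R2) at $u$, there is $s'\in S_i$ with $\theta[\bar z_i\mapsto\bar d]\Vdash K_i:s'$. The subtrees at the $N$ $i$-children of shape $s'$ introduce pairwise disjoint sets of variables. So one of them, rooted at $v$ say, introduces no variable of $X$.

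Give the tuple introduced by $v$ the value $\bar d$. The resulting valuation realises $s_v$, so Lemma 3 repairs the rest of the subtree. No formula outside the subtree mentions a changed variable, so the result is a reading. ∎

**Lemma 5.** *Let $\mathcal T$ be consistent, and let $K$ be a normal formula of width less than $N$ over the variables of $\mathcal T$. If $\gamma\models K$, then $\theta\models K$ for every reading $\theta$.*

*Proof.* By induction on $|K|$, for all readings at once.

- If $K$ is a constraint, it follows from $\mathit{Th}\cup C_{\mathcal T}$, and so holds under every reading.
- The cases of $\wedge$ and $\vee$ are immediate.
- If $K$ is $\exists x.\,K'$, a witness in $A_{\mathcal T}$ has the form $\gamma(y)$. Apply the induction hypothesis to $K'[y/x]$.
- Let $K$ be $f\,\bar y\,L_1\cdots L_m$. Take the node $u$ given by Lemma 2(1), with formula $f\,\bar x\,M_1\cdots M_m$. Then $\theta$ satisfies this formula, and $\theta(\bar x)=\theta(\bar y)$ as in the first case. Since $\theta(f)$ is monotone, it suffices to prove $[\![M_i]\!]\theta\subseteq[\![L_i]\!]\theta$ for each $i$.

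  Let $\bar d\in[\![M_i]\!]\theta$. Apply Lemma 4, with $X$ the set of free variables of $K$, to obtain $\theta'$ and $\bar w$. By the choice of $u$ we have $\gamma\models L_i\,\bar w$. This formula is smaller than $K$ and has width less than $N$, so $\theta'\models L_i\,\bar w$. Therefore
  $$\bar d=\theta'(\bar w)\in[\![L_i]\!]\theta'=[\![L_i]\!]\theta. \qquad ∎$$

### 4.4 Decidability

**Theorem 1.** *In the Horn setting, let $G$ and $H$ be normal formulas of any order, and let $N$ exceed the width of $H$. Then $G\models_{\mathit{Th}}H$ iff $H$ is true under the canonical valuation of every consistent tree $\mathcal T_N(G,s)$ with $s\in\mathrm{Sh}(G)$.*

*Consequently, entailment between goal formulas is decidable in the Horn setting, uniformly in $\mathit{Th}$, and an entailment that fails does so over a finite model of $\mathit{Th}$.*

*Proof.* Each $A_{\mathcal T}$ is a finite model of $\mathit{Th}$, and $\gamma\models G$ by Lemma 2(2). This gives the forward direction.

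Conversely, let $\alpha\models G$ over a model of $\mathit{Th}$. By Lemma 1, $\alpha$ realises some shape $s$. By Lemma 3 at the root, $\alpha$ extends to a reading $\theta$ of $\mathcal T_N(G,s)$. This tree is therefore consistent, and $\gamma\models H$ by assumption. Lemma 5 gives $\theta\models H$, and so $\alpha\models H$.

The trees and their term models are computable. Lemma 2(1) evaluates $H$ under $\gamma$ by recursion on formulas, without constructing any higher-order relation. ∎

For pure terms, the theorem decides exactly which replacements are safe inside programs, including recursive programs over the integers.

**Corollary 1 (Full abstraction).** *For closed pure goal terms $G,H:\rho$, the following are equivalent and decidable.*

1. *$[\![G]\!]\subseteq[\![H]\!]$ over every nonempty set.*
2. *$[\![G]\!]\subseteq[\![H]\!]$ over every finite nonempty set.*
3. *$[\![G]\!]\subseteq[\![H]\!]$ over $\mathbb Z$.*
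4. *For every monotone problem $\mathcal C[\cdot]$ over $\mathsf{ZLA}$ with a hole of sort $\rho$, if $\mathcal C[H]$ is solvable then so is $\mathcal C[G]$.*

*Proof.* Theorem 1 gives decidability and the equivalence of (1) and (2). Clearly (1) implies (3). It also implies (4), because shrinking a subterm shrinks both $T_P$ and the goal, and so preserves solutions.

Suppose that (1) fails, so that $G\,\bar x\not\models H\,\bar x$. Add countably many unused individual variables to $\Delta$. The equivalence in Theorem 1 did not use finiteness of $\Delta$. So some canonical valuation $\gamma$ satisfies $G\,\bar x$ and falsifies $H\,\bar x$, now over a countably infinite set, which we identify with $\mathbb Z$. Thus (3) fails.

Every value of $\gamma$ is definable. For an individual variable $x$, let $D_x$ be the numeral for $\gamma(x)$. By induction on order, $\gamma(f)$ is defined by the closed goal term
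$$D_f=\lambda\bar y\,p_1\dots p_m.\ \bigvee_u\Big(\bar y=D_{\bar x_u}\wedge\bigwedge_i\bigwedge_{\bar w}p_i\,D_{\bar w}\Big),$$
where $u$ and $\bar w$ range as in the definition of $\gamma(f)$. Take the empty program and the goal $[\cdot]\,D_{\bar x}$. With either term in the hole, this goal normalises to a first-order sentence, which has the same value in all models of $\mathsf{ZLA}$. It is false for $H$ and true for $G$, so (4) fails. ∎

## 5 Complexity

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. With $e$ ranging over elementary functions, put
$$\mathsf{TOWER}=\bigcup_e\mathsf{DTIME}\big(\mathrm{tow}(e(n))\big),\qquad \mathsf{TOWER}_2=\bigcup_e\mathsf{DTIME}\big(\mathrm{tow}(\mathrm{tow}(e(n)))\big).$$
The first class is that of Schmitz [18]. Hardness refers to many-one reductions in elementary time, under which both classes are closed. The time hierarchy theorem separates the classes, so no $\mathsf{TOWER}_2$-hard problem lies in $\mathsf{TOWER}$.

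For the lower bound, we make the shapes of a premise range over a level of the cumulative hierarchy, $V_0=\emptyset$ and $V_{j+1}=\mathcal P(V_j)$. These levels are increasing and transitive, and $|V_{j+1}|=\mathrm{tow}(j)$.

*Sets as shapes.* Let $\Delta$ consist of $r:\iota$, $E:\iota\to\iota\to o$ and $F:\iota\to(\iota\to o)\to o$. Abbreviate
$$\exists y\lhd x.\,K\ :=\ \exists y.\ E\,x\,y\wedge K,\qquad\qquad \forall y\lhd x.\,K\ :=\ F\,x\,(\lambda y.\,K).$$
Let $\mathit{Set}_0=\lambda x.\,\mathsf{false}$, $\mathit{Eq}_0=\lambda xy.\,\mathsf{true}$ and $\mathit{Neq}_0=\lambda xy.\,\mathsf{false}$, and define
$$\begin{aligned}
\mathit{Set}_{j+1}&=\lambda x.\ F\,x\,(\lambda y.\ E\,x\,y\wedge\mathit{Set}_j\,y)\\
\mathit{Eq}_{j+1}&=\lambda xy.\ (\forall x'\lhd x.\,\exists y'\lhd y.\,\mathit{Eq}_j\,x'y')\wedge(\forall y'\lhd y.\,\exists x'\lhd x.\,\mathit{Eq}_j\,x'y')\\
\mathit{Neq}_{j+1}&=\lambda xy.\ (\exists x'\lhd x.\,\forall y'\lhd y.\,\mathit{Neq}_j\,x'y')\vee(\exists y'\lhd y.\,\forall x'\lhd x.\,\mathit{Neq}_j\,x'y').
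\end{aligned}$$
Given a first-order sentence $\psi$ about $\in$, in negation normal form, obtain the pure goal formula $\psi^j$ by the following replacements.

- $\exists x$ and $\forall x$ become $\exists x\lhd r$ and $\forall x\lhd r$.
- $x=y$ and $x\ne y$ become $\mathit{Eq}_j\,x\,y$ and $\mathit{Neq}_j\,x\,y$.
- $x\in y$ becomes $\exists y'\lhd y.\,\mathit{Eq}_j\,x\,y'$, and $x\notin y$ becomes $\forall y'\lhd y.\,\mathit{Neq}_j\,x\,y'$.

In the next lemma the structure $(s,\in)$ is allowed to be empty.

**Lemma 6.** *In the pure case, for $j\ge1$, the entailment $\mathit{Set}_j\,r\models\psi^j$ holds iff $(s,\in)$ satisfies $\psi$ for every $s\in V_j$.*

*Proof.* The atom $E\,x\,y$ has exactly one shape. By induction on $l$, we can therefore identify the shapes of the normal form of $\mathit{Set}_l\,x$ with the elements of $V_l$.

Fix $s\in V_j$ and any $N\ge1$. The tree of $s$ has no constraints, so it is consistent and its domain is its set of individual variables. Each such variable $x$ has exactly one node with formula $\mathit{Set}_l\,x$. Write $\mathrm{val}(x)\in V_l\subseteq V_j$ for the shape of that node, and call the variables introduced by its children the *successors* of $x$. Then $\mathrm{val}(r)=s$, and $\mathrm{val}(x)$ is the set of values of the successors of $x$.

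By Lemma 2(1), under $\gamma$ the abbreviations $\exists y\lhd x$ and $\forall y\lhd x$ quantify over exactly the successors of $x$. Induction on $l$ and extensionality now show that, when $\mathrm{val}(x),\mathrm{val}(y)\in V_l$, the formula $\mathit{Eq}_l\,x\,y$ holds iff the two values are equal, and $\mathit{Neq}_l\,x\,y$ holds iff they differ. Induction on subformulas then gives $\gamma\models\psi^j$ iff $(s,\in)\models\psi$. Theorem 1 completes the proof. ∎

**Theorem 2.** *In the Horn setting, with $\mathit{Th}$ part of the input, entailment is $\mathsf{TOWER}_2$-complete. For normal formulas it is $\mathsf{TOWER}$-complete. Both lower bounds hold in the pure case with only the three free variables $r,E,F$.*

*Proof.* *Upper bounds.* Induction on $K$ gives $|\mathrm{Sh}(K)|\le\mathrm{tow}(|K|)$. For a normal input of length $n$, take $N=n+1$. Each tree has height at most $n$ and branching at most $nN\,\mathrm{tow}(n)$. Computing its term model and evaluating $H$ take time elementary in $n$ and the size of the tree. The total time is $\mathrm{tow}(n+O(1))$.

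A simply typed term of length $n$, with its sorts written out, can be normalised in time $\mathrm{tow}(e(n))$ for an elementary $e$ (see [1]). Composing the two bounds gives membership in $\mathsf{TOWER}_2$.

*Lower bounds.* Fix a deterministic Turing machine. The usual proof of Trakhtenbrot's theorem [12, §9.1] computes from an input $w$, in polynomial time, a sentence $\chi_w$ in binary relation symbols $R_1,\dots,R_k$ with two properties. If $w$ is not accepted, $\chi_w$ has no finite model. If $w$ is accepted in $t$ steps, $\chi_w$ has a model of size at most $p(|w|+t)$, for a fixed polynomial $p$.

Let $\chi'_w$ be the $\in$-sentence saying that there are $d,R_1,\dots,R_k$ such that $d$ has an element and $\chi_w$ holds on the elements of $d$. Here $R_i(x,y)$ is read as the usual formula stating that the Kuratowski pair of $x$ and $y$ belongs to $R_i$.

If a finite structure satisfies $\chi'_w$, it interprets a finite model of $\chi_w$. Conversely, a model of $\chi_w$ of size at most $|V_g|$ can be placed on a subset of $V_g$. Its domain and relations then belong to $V_{g+3}$, so the transitive set $V_{g+3}\in V_{g+4}$ satisfies $\chi'_w$.

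Let $t$ bound the running time on $w$. By Lemma 6, whenever $\mathrm{tow}(j-5)\ge p(|w|+t)$,
$$\mathit{Set}_j\,r\models(\neg\chi'_w)^j\quad\text{iff}\quad w\text{ is not accepted}.$$
Both classes are closed under complement, so it remains to write this instance in elementary time.

For a language in $\mathsf{TOWER}$, we can take $j$ elementary in $|w|$. The normal forms have size $2^{O(j)}|\chi'_w|$ and can be written out.

For a language in $\mathsf{TOWER}_2$, we can take $j=\mathrm{tow}(h)$ with $h$ elementary in $|w|$. Each of $\mathit{Set}_j$, $\mathit{Eq}_j$ and $\mathit{Neq}_j$ is the $j$-fold iterate of a fixed goal term of sort $\rho\to\rho$, applied to a fixed base term. Let $\mathit{Two}=\lambda g\,x.\,g\,(g\,x)$. The application $\mathit{Two}\ \mathit{Two}\cdots\mathit{Two}$ of $h$ suitably sorted copies is a goal term that is β-equal to the Church numeral for $\mathrm{tow}(h)$ at $\rho$. With its sorts it has length $2^{O(h)}$. Using it for the three iterations gives an instance that can be written in elementary time. ∎

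## 6 Arbitrary background theories

We now drop the Horn assumptions. Finite trees no longer suffice, but monotonicity still removes the difficulty of higher-order quantification.

### 6.1 General frames

*Frames.* A *frame* $\mathcal F$ over a structure $A$ consists of:

- sets $\mathcal F[\sigma]$, with $\mathcal F[\iota]=A$ and $\mathcal F[o]=\{0,1\}$;
- application maps $\mathcal F[\sigma\to\rho]\times\mathcal F[\sigma]\to\mathcal F[\rho]$, written by juxtaposition;
- for each goal term $K:\rho$ over $\Delta$, a map $\beta\mapsto\mathcal F[\![K]\!]\beta$ from valuations of $\Delta$ to $\mathcal F[\rho]$.

Write $h\le h'$ to mean $h=h'$ at sort $\iota$. At a relational sort, let it mean that $h\,\bar e\le h'\,\bar e$ for every full list of arguments $\bar e$. We require two conditions.

- (F1) Variables, constraints and applications are interpreted as usual, and $(\mathcal F[\![\lambda x.K]\!]\beta)\,d=\mathcal F[\![K]\!]\beta[x\mapsto d]$. When fully applied, $\wedge$, $\vee$ and $\exists_\iota$ compute the minimum, the maximum, and the maximum over $A$.
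- (F2) If $\bar d\le\bar d'$ componentwise are full lists of arguments for $h$, then $h\,\bar d\le h\,\bar d'$.

The monotone semantics $\mathcal M$ is a frame. The two conditions form a recursive set of many-sorted first-order axioms, with one function symbol for each goal term in context.

*Comparing frames.* Define relations $\preceq$ and $\succeq$ between $\mathcal F[\sigma]$ and $\mathcal M[\sigma]$ over the same $A$. At $\iota$ both are equality. At a relational sort, with $\bar h$ and $\bar m$ ranging over full lists of arguments,
$$\begin{aligned}
h\preceq m&\quad\text{iff}\quad h\,\bar h\le m(\bar m)\text{ whenever }\bar h\preceq\bar m,\\
h\succeq m&\quad\text{iff}\quad h\,\bar h\ge m(\bar m)\text{ whenever }\bar h\succeq\bar m.
\end{aligned}$$

**Lemma 7.** *If $\beta\preceq\alpha$ pointwise, then $\mathcal F[\![K]\!]\beta\preceq[\![K]\!]\alpha$ for every goal term $K$. The same holds for $\succeq$.*

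*Proof.* By induction on $K$. Constraints and individual terms have the same value on both sides. The three constants are related to their counterparts because minimum and maximum are monotone. Variables, applications and abstractions follow from (F1) and the definition of the relations. ∎

**Lemma 8.** *For every $h\in\mathcal F[\sigma]$ there is $\hat h\in\mathcal M[\sigma]$ with $h\preceq\hat h$ and $h\succeq\hat h$.*

*Proof.* By induction on $\sigma$. At $\iota$ take $\hat h=h$. Otherwise let
$$\hat h=\{\bar m\mid h\,\bar h=1\text{ for some }\bar h\preceq\bar m\}.$$
This set is upward closed, and $h\preceq\hat h$ by construction.

Suppose that $\bar h'\succeq\bar m$ and that $\bar m\in\hat h$, with witness $\bar h$. At an individual position, $h_i=m_i=h'_i$. At a relational position, the induction hypothesis gives, for all arguments $e_1,\dots,e_l$,
$$h_i\,e_1\cdots e_l\ \le\ m_i(\hat e_1,\dots,\hat e_l)\ \le\ h'_i\,e_1\cdots e_l .$$
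So $\bar h\le\bar h'$, and (F2) gives $h\,\bar h'=1$. Hence $h\succeq\hat h$. ∎

**Theorem 3.** *For any constraint language and at any order, $G\models_A H$ iff $G$ entails $H$ in every frame over $A$. Consequently, entailment over a recursively enumerable theory is recursively enumerable, and entailment over $\mathbb Z$ is $\Pi^1_1$.*

*Proof.* By Lemmas 7 and 8, a goal formula has the same truth value under $\beta$ in $\mathcal F$ as under $\hat\beta$ in $\mathcal M$. So a counterexample in any frame gives one in $\mathcal M$, which is itself a frame.

Entailment over $\mathit{Th}$ is therefore first-order consequence from $\mathit{Th}$ and the frame axioms, and the completeness theorem applies.

Given a counterexample over $\mathbb Z$, take a countable elementary substructure of the frame $\mathcal M$ containing all integers and the values of the free variables. It is a frame over $\mathbb Z$ and still refutes the entailment. So failure is equivalent to the existence of a countable frame over $\mathbb Z$ with a counterexample, which is a $\Sigma^1_1$ condition. ∎

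### 6.2 Disequality

Suppose that $x\ne y$ is equivalent, in the structures considered, to a disjunction of constraints. Then variables of order 3 can supply negation and universal quantification.

Let $\chi$ be a first-order formula in negation normal form, built from constraints and from literals in new relation symbols $R_1,\dots,R_k$ of positive arity. Regard the $R_i$ as variables, take new variables $F_0,\dots,F_k$, and put
$$G_0=F_0(\lambda x.\,\mathsf{true})\wedge F_1\,R_1\wedge\dots\wedge F_k\,R_k .$$
Obtain the goal formula $\chi^\circ$ by replacing each $\forall x.\,K$ by $F_0(\lambda x.\,K)$, and each $\neg R_i\,\bar t$ by $F_i(\lambda\bar x.\,\bigvee_l x_l\ne t_l)$.

**Lemma 9.**

1. *Under every valuation that satisfies $G_0$, $\chi$ implies $\chi^\circ$.*
2. *Every interpretation of $\bar R$ extends to a valuation that satisfies $G_0$ and makes $\chi$ and $\chi^\circ$ equivalent.*

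*Hence, for a sentence $\chi$, we have $G_0\models_A\chi^\circ$ iff $A$ satisfies $\forall\bar R.\,\chi$.*

*Proof.* (1) By induction on $\chi$. If $R_i\,\bar t$ fails, then $R_i$ is included in the complement of $\{\bar t\}$, so $F_i$ accepts that complement. If $\forall x.\,K$ holds, then $\lambda x.\,K^\circ$ denotes all of $A$, which $F_0$ accepts. The other cases are immediate.

(2) Take $F_0={\uparrow}\{A\}$ and $F_i={\uparrow}\{R_i\}$. Both replacements then preserve meaning. ∎

**Theorem 4.** *The following hold for problems of order at most $k$, for each $k\ge3$, and also for problems of unrestricted order.*

1. *Suppose that $\mathit{Th}$ is recursively enumerable, has an infinite model, and makes $x\ne y$ equivalent to a disjunction of constraints. Then entailment over $\mathit{Th}$ is $\Sigma^0_1$-complete.*
2. *Entailment over $\mathbb Z$ is $\Pi^1_1$-complete.*

*Proof.* Theorem 3 gives the upper bounds. The problems in Lemma 9 have order 3.

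For (1), a relational sentence $\chi$ without equality is valid iff it holds under all interpretations on a given infinite set. So $\chi$ is valid iff $G_0\models_{\mathit{Th}}\chi^\circ$. Validity of such sentences is $\Sigma^0_1$-complete.

For (2), every $\Pi^1_1$ sentence of arithmetic can be put effectively into the form $\forall\bar R.\,\chi$ over $\mathbb Z$. Relativise it to the nonnegative integers, use one of the $R_i$ for the graph of multiplication, and take the recursive definition of that graph as a hypothesis. Lemma 9 then applies. ∎

**Example 2.** Take atomic constraints in $<$ and $=$. Entailment over strict partial orders is decidable, by Theorem 1. Entailment over strict total orders is undecidable, by Theorem 4, since $x\ne y$ is equivalent to $x<y\vee y<x$.

**Remark 2.** At order 2, entailment reduces to a first-order $\Sigma$-sentence, and so is decidable over $\mathbb Z$. Indeed, every relational argument of an atom is then a formula. By monotonicity, $f\,\bar t\,K_1\cdots K_m$ is equivalent to $\bigvee_I(f\,\bar t\,\bar b_I\wedge\bigwedge_{i\in I}K_i)$, where $I\subseteq\{1,\dots,m\}$ and $\bar b_I$ is the tuple of truth constants that is true exactly on $I$. So $G$ is a disjunction of existentially quantified conjunctions of constraints and atoms $f\,\bar t\,\bar b$. Once the individual variables are fixed, the atoms of each disjunct have a least satisfying valuation, definable by goal terms using equations. Substituting it into $H$ removes all relational variables.

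### 6.3 Recursion

Finally, let $G$ and $H$ mention the relations of a program $P$ over $\Delta_0$, as well as the variables of $\Delta$. Entailment *relative to $P$* interprets $\Delta_0$ by $\mu_P$ and quantifies over valuations of $\Delta$. Its order is still that of $\Delta$. This includes the question of whether one recursively defined relation is contained in another.

**Theorem 5.** *Entailment over $\mathbb Z$ relative to a given program is $\Pi^1_2$-complete. This holds for problems of order at most $k$, for each $k\ge3$, and also for problems of unrestricted order.*

The proof, in Appendix A, equips a countable frame with well-ordered stages of the least fixed point.

## 7 Related work

*Higher-order constrained Horn clauses.* Goal terms, their monotone semantics and the elimination of higher-order existentials come from [3]. Ong and Wagner [15] prove that resolution is refutationally complete for these clauses, and that satisfiability agrees across the standard, monotone, continuous and Henkin semantics. Their definite clauses have distinct variables as the arguments of the head, so a premise such as $F(\lambda x.\,K)$ is outside their syntax. Proposition 1 and Theorem 3 show that the agreement does not extend to entailment. Katsura, Iwayama, Kobayashi and Tsukada [9] strengthen the subtyping relation of [3], and compare refinement types rather than arbitrary terms. Charalambidis, Chatziagapis, Kostopoulos and Rondogiannis [5] characterise strong equivalence of higher-order logic programs with negation, over a Boolean base type.

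*Query containment.* Theorem 1 extends the canonical database method of Chandra and Merlin [4] and Sagiv and Yannakakis [17]. Levy and Suciu [11] decide containment for queries that return nested sets by means of simulations, and our trees are in a similar spirit.

The closest work we know is that of Benedikt, Puppis and Vu [2], who decide containment for second-order query functionals whose arguments range over positive relational algebra. The settings differ: our variables range over all monotone relations, have arbitrary order, and may be applied to abstractions over individuals. We know of no earlier decision procedure for such a calculus at all orders. Recursion cannot be admitted on both sides of Theorem 1, since Datalog containment is already undecidable [19].

*Completeness for full type hierarchies.* Lemma 8 adapts Friedman's method [7] of relating an arbitrary model to a full one. The two logical relations resemble the embeddings of [3, §4.3] and the relation used in [15]. Moss and Icard [14] prove completeness of an inequational calculus of variable-free applicative terms over full hierarchies of preorders. At order 3, Theorem 3 is close to Keisler's completeness theorem for weak models of a generalised quantifier [10]. The hardness of linear arithmetic with free predicates, used in Theorem 4, is well known [8]. Lemma 9 expresses it with two positive existential formulas.

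*Typed λ-calculi.* Statman [20] showed that βη-equality is not elementary, and normalisation places it in $\mathsf{TOWER}$. Coding sets by trees of bounded height is a standard source of tower lower bounds [6]. Theorem 2 composes the succinctness of typed terms with this coding. Corollary 1 may be compared with Loader's theorem [13] that contextual equivalence in finitary PCF is undecidable. Goal terms have parallel disjunction, and this makes the canonical counterexamples definable.

## 8 Conclusion and future work

Models written as goal terms can be checked at every order when the constraints are atomic and the background theory is finite, relational and universal Horn. Over any recursively enumerable theory, a model that is correct in all models of the theory has a first-order proof of correctness. With disequality and an infinite model, no decision procedure exists from order 3 on. So a solver for arithmetic that needs decidable checking at those orders must restrict its language of models, as refinement types do.

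Two questions remain. The first is whether Theorem 1 extends to uninterpreted function symbols, where the term models are infinite. The second is whether it extends to recursive definitions in the conclusion alone, where the width of $H$ no longer bounds the number of copies that must be considered.

## References

1. A. Beckmann. Exact bounds for lengths of reductions in typed λ-calculus. *J. Symbolic Logic* 66(3), 2001.
2. M. Benedikt, G. Puppis and H. Vu. Positive higher-order queries. *PODS*, 2010.
3. T. Cathcart Burn, C.-H. L. Ong and S. J. Ramsay. Higher-order constrained Horn clauses and refinement types. arXiv:1705.06216, 2017.
4. A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.
5. A. Charalambidis, G. Chatziagapis, B. Kostopoulos and P. Rondogiannis. Equilibrium semantics and strong equivalence for higher-order logic programs. arXiv:2606.02387, 2026.
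6. K. J. Compton and C. W. Henson. A uniform method for proving lower bounds on the computational complexity of logical theories. *Ann. Pure Appl. Logic* 48, 1990.
7. H. Friedman. Equality between functionals. *Logic Colloquium*, Lecture Notes in Mathematics 453, 1975.
8. J. Y. Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. *J. Symbolic Logic* 56(2), 1991.
9. H. Katsura, N. Iwayama, N. Kobayashi and T. Tsukada. A new refinement type system for automated $\nu\mathrm{HFL}_{\mathbb Z}$ validity checking. *APLAS*, 2020.
10. H. J. Keisler. Logic with the quantifier "there exist uncountably many". *Ann. Math. Logic* 1, 1970.
11. A. Y. Levy and D. Suciu. Deciding containment for queries with complex objects. *PODS*, 1997.
12. L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
13. R. Loader. Finitary PCF is not decidable. *Theoret. Comput. Sci.* 266, 2001.
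14. L. S. Moss and T. F. Icard. A completeness result for inequational reasoning in a full higher-order setting. arXiv:2202.08725, 2022.
15. C.-H. L. Ong and D. Wagner. HoCHC: a refutationally complete and semantically invariant system of higher-order logic modulo theories. *LICS*, 2019.
16. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
17. Y. Sagiv and M. Yannakakis. Equivalences among relational expressions with the union and difference operators. *J. ACM* 27(4), 1980.
18. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
19. O. Shmueli. Equivalence of Datalog queries is undecidable. *J. Logic Programming* 15(3), 1993.
20. R. Statman. The typed λ-calculus is not elementary recursive. *Theoret. Comput. Sci.* 9, 1979.

## A Supplementary material for Section 6

### A.1 Proof of Theorem 5: upper bound

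A *ranked counterexample* consists of a frame $\mathcal F$ over $\mathbb Z$, a well-ordered set $W$, valuations $\pi$ and $(\pi_w)_{w\in W}$ of $\Delta_0$, and a valuation $\beta$ of $\Delta$. For all $X\in\Delta_0$ and all full argument lists $\bar d$, these must satisfy:

- (a) $(\mathcal F[\![P(X)]\!]\pi)\,\bar d\le\pi(X)\,\bar d$.
- (b) If $\pi(X)\,\bar d=1$, then $\pi_w(X)\,\bar d=1$ for some $w$.
- (c) If $\pi_w(X)\,\bar d=1$, then $(\mathcal F[\![P(X)]\!]\pi_v)\,\bar d=1$ for some $v<w$.
- (d) Under $(\pi,\beta)$, $G$ is true and $H$ is false.

Apart from the well-foundedness of $W$, these are first-order conditions. The existence of a countable ranked counterexample is therefore $\Sigma^1_2$. We show that it is equivalent to failure of the entailment.

Suppose that the entailment fails. Take $\mathcal F=\mathcal M$, $\pi=\mu_P$ and $\pi_w=\bigcup_{v<w}T_P(\pi_v)$, with $W$ a sufficiently large ordinal. This is a ranked counterexample. So is a countable elementary substructure containing the integers and the values of $\pi$ and $\beta$, because a subset of a well-order is well ordered.

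Conversely, take a ranked counterexample. We first show $\pi_w\preceq\mu_P$ by induction on $w$. Let $\bar d\preceq\bar m$ and $\pi_w(X)\,\bar d=1$. By (c), the induction hypothesis and Lemma 7, we get $\bar m\in[\![P(X)]\!]\mu_P=\mu_P(X)$. Condition (b) now gives $\pi\preceq\mu_P$.

Next let $\nu$ be the union of all monotone valuations $\nu'$ with $\pi\succeq\nu'$. Then $\pi\succeq\nu$, directly from the definition. Lemma 7 and (a) give $\pi\succeq T_P(\nu)$, so $T_P(\nu)\subseteq\nu$. Hence $\mu_P\subseteq\nu$, and so $\pi\succeq\mu_P$.

By Lemma 8, $(\pi,\beta)$ is related to $(\mu_P,\hat\beta)$ by both relations. Lemma 7 transfers (d), so the entailment fails. ∎

### A.2 Proof of Theorem 5: lower bound

Let $I\subseteq\mathbb N$ be $\Pi^1_2$. By Kleene's normal form [16, Ch. 16], there is a binary relation on $\mathbb N$, arithmetical uniformly in $n$ and $X$, such that $n\in I$ iff for every $X\subseteq\mathbb N$ the relation has an infinite descending chain starting at $0$.

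Let $\chi_n$ be a first-order sentence over $\mathbb Z$, in new symbols $X$, $\mathit{Mul}$ and $\prec$, stating that $X\subseteq\mathbb N$, that $\mathit{Mul}$ is the graph of multiplication, and that $\prec$ is this relation. Let $G_0$ be the formula of Section 6.2 for these symbols.

With $Q:\iota\to(\iota\to o)\to o$, take the program
$$\mathit{Acc}=\lambda Q\,x.\ Q\,x\,(\mathit{Acc}\ Q).$$
Call a set $p$ *$Q$-closed* if $Q\,x\,p$ implies $x\in p$. Then $\mu_P(\mathit{Acc})(Q)$ is the least $Q$-closed set. Indeed, it is $Q$-closed, and the map sending $Q$ to its least closed set is monotone and is a model of the program.

Consider the following problem of order 3:
$$G_0\wedge\mathit{Acc}\ Q\ 0\ \models\ (\neg\chi_n)^\circ\ \vee\ \exists x\,y.\ y\prec x\wedge Q\,x\,(\lambda z.\,z\ne y).$$

Suppose that it has a counterexample. By Lemma 9(1), $\chi_n$ is true there. Since the second disjunct is false and $Q$ is monotone, $Q\,x\,p$ implies that $p$ contains every $\prec$-predecessor of $x$. The well-founded part of $\prec$ is therefore $Q$-closed, and so contains $0$. Hence $n\notin I$.

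Conversely, if $n\notin I$, choose $X$ for which $0$ lies in the well-founded part. Interpret $\mathit{Mul}$ and $\prec$ to satisfy $\chi_n$, and extend the interpretation by Lemma 9(2). Let $Q\,x\,p$ hold iff $p$ contains every predecessor of $x$. Then $\mathit{Acc}\ Q$ is the well-founded part of $\prec$, so the premise is true, while both disjuncts of the conclusion are false.

Thus the entailment holds iff $n\in I$. ∎
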